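# Optimal corner enrichment of Galerkin neural networks and the value of training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extended Galerkin neural networks (xGNN) for linear elliptic systems with analytic coefficients and data on simply connected plane Lipschitz domains bounded by finitely many analytic arcs. There are two main results. (1) A shallow network enriched with complex ridge powers attains the error $O(\exp(-c\sqrt N))$ with $N$ linear coefficients, compared with $O(\exp(-cN^{1/3}))$ for $hp$ finite elements. The singular exponents of the problem are not used. Only the characteristic slopes of the operator at the vertices must be known or learned. (2) If training selects one of $2^b$ linear spaces, then the error $O(e^{-cp})$ is attained in dimension $O(p^2(1+\log p/(1+b)))$. For $b=o(p)$ this order is optimal among all families of spaces, even on a class of second order problems that all have the same singular exponents. For well-posed least squares formulations the loss is a two-sided error estimator. Exact integration and arithmetic are assumed.

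## 1. Introduction

Neural network solvers for partial differential equations are often given additional functions that imitate the singularities of the solution [4, 14, 22]. The extended Galerkin neural networks of Ainsworth and Dong [4], which build on [3], pose a boundary value problem

$$
\mathcal L[u]=f\ \text{ in }\Omega,\qquad \mathcal B[u]=g\ \text{ on }\partial\Omega \tag{1.1}
$$

in least squares form. They supplement a feedforward network with "knowledge-based" functions such as $r^\mu\sin\mu\theta$, whose exponents are either computed from the operator pencil or trained. The theory in [4] shows that a large enough network meets any tolerance, provided that these functions can approximate the singular part of $u$. It leaves open how large the network must be, which knowledge is useful, and how much is gained by training.

For general problems with analytic data on polygons, the benchmark is the rate $\exp(-cN^{1/3})$ of $hp$ finite elements [10], which rests on weighted analytic regularity [8, 11]. Deep ReLU networks with $N$ weights are known to attain $\exp(-cN^{1/5})$ [17]. Faster methods exist for homogeneous equations that reduce to holomorphic approximation, notably the rational and reciprocal-log methods of [9, 20]. With variable coefficients or sources, the natural target is $\exp(-c\sqrt N)$, the rate for analytic functions of two variables. Applying the solution operator to polynomial data gives spaces with this rate, but their elements are as hard to compute as $u$.

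Our first aim is to reach this target with elementary functions, for general linear elliptic systems and boundary conditions on curvilinear polygons. The enrichment consists of the functions $y^\ell(x+\tau y)^{\nu-\ell}$ centered at the vertices. The exponents $\nu$ are almost arbitrary: one takes any $p$ noninteger values in each dyadic interval of a given range. What matters is the complex slope $\tau$, which should be close to a root of the principal symbol at the vertex (Theorem 2.2). For the Poisson and Stokes equations these roots are $\pm\mathrm i$, whatever the angle.

Our second aim is to measure the value of training. Suppose that training chooses among $2^b$ linear spaces. We show that the error $O(e^{-cp})$ is attained with dimension of order

$$
p^2\Big(1+\frac{\log p}{1+b}\Big), \tag{1.2}
$$

and that, for $b=o(p)$, no choice of spaces does better on an explicit class of problems (Theorems 4.1 and 4.2). Thus a search over $N^a$ sets of slopes, for any fixed $a>0$, gives the rate $\exp(-c\sqrt N)$. No untrained sequence of spaces gives this rate on that class, even if it is built with exact knowledge of the singular exponents.

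Several ingredients have earlier sources. Continuation of solutions on cylinders to a complex sector goes back to Agmon and Nirenberg [2], and we obtain it by a version of Angenent's parameter trick [5]. Nakatsukasa and Trefethen [20] exploited such continuation in $\log z$ for approximation. Powers of $x+\tau y$ are the classical building blocks of corner singular functions [7]. The propagation of singular Cauchy data along complex characteristics is the subject of [12], and approximation from finite collections of spaces was introduced by Temlyakov [24]. The step that leads to (1.2) is to show that the part of the solution with homogeneity $\nu$ needs only $O(\nu)$ angular functions when the slopes are right, and to quantify the cost when they are not.

Section 2 introduces the architecture and proves the approximation theorem. Section 3 applies it to diffusion and Stokes flow. Section 4 treats learning and proves the lower bound, and Section 5 concludes.

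## 2. Extended Galerkin neural networks with ridge powers

Functions are complex-valued. For real problems one takes real and imaginary parts, which at most doubles the dimension. The constants $C,c>0$ may depend on the problem and its solution, but not on the discretization.

### 2.1. The least squares framework

For $0<\beta<1$ and $m\ge1$ we use, as in [4], the norm

$$
\|v\|_{H^m_\beta(\Omega)}^2=\|v\|_{H^{m-1}(\Omega)}^2+\sum_{|\alpha|=m}\Big\|\prod_k r_k^\beta\,D^\alpha v\Big\|_{L^2(\Omega)}^2,
$$

where $r_k$ is the distance to the vertex $x^{(k)}$.

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^2$ is a bounded, simply connected Lipschitz domain. Its boundary consists of finitely many regular arcs, analytic up to and including their endpoints. They meet at vertices $x^{(1)},\dots,x^{(M)}$ with interior angles in $(0,2\pi)$.
2. The unknown is $u=(u_1,\dots,u_J)$. There are integers $m_j\ge1$, $s_i\ge0$, $s_i'\ge1$ with $\operatorname{ord}\mathcal L_{ij}\le m_j-s_i$ and $\operatorname{ord}\mathcal B_{ij}\le m_j-s_i'$. With these weights, (1.1) is elliptic in the sense of [1]: $\mathcal L$ is properly elliptic on $\overline\Omega$, of total order $D=\sum m_j-\sum s_i>0$, and the complementing condition holds on each closed side. The boundary conditions may differ from side to side.
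3. The source $f$ and the coefficients of $\mathcal L$ are analytic on $\overline\Omega$. The datum $g$ and the coefficients of $\mathcal B$ are analytic on each closed side.
4. The solution $u$ belongs to $\mathcal X=\prod_jH^{m_j}_\beta(\Omega)$ for some $0<\beta<1$.

Given Hilbert spaces $\mathcal V,\mathcal W$ for the data, the loss is

$$
\mathcal J(v)=\|\mathcal L[v]-f\|_{\mathcal V}^2+\|\mathcal B[v]-g\|_{\mathcal W}^2 .
$$

We call the formulation *well posed* if $\|\mathcal L[v]\|_{\mathcal V}+\|\mathcal B[v]\|_{\mathcal W}$ is equivalent to $\|v\|_{\mathcal X}$. In that case

$$
c\,\mathcal J(v)^{1/2}\le\|u-v\|_{\mathcal X}\le C\,\mathcal J(v)^{1/2}\qquad\text{for all }v\in\mathcal X. \tag{2.1}
$$

If there is a finite-dimensional kernel, such as the constant pressures, these norms are taken modulo the kernel.

We use three classical regularity results.

- **(R1)** The solution is analytic on $\overline\Omega$ away from the vertices [19, Chapter 6].
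- **(R2)** Near a vertex, each function in $H^m_\beta$ differs by a polynomial from a function $v$ with $r^{\beta-m+|\alpha|}D^\alpha v\in L^2$ for $|\alpha|\le m$. This follows from Hardy's inequality [16, Section 7.1].
- **(R3)** Let $\mathcal A$ be an elliptic boundary value problem on the strip $\{(t,s):|s|<1\}$, with smooth coefficients independent of $t$. Put $H=\prod H^{m_j}$ and $H'=\prod H^{s_i}\times\prod H^{s_i'-1/2}$. Then $\mathcal A:e^{-\delta t}H\to e^{-\delta t}H'$ is invertible for all real $\delta$ outside a discrete exceptional set. Solutions with the same data for two nonexceptional weights differ by a finite sum of terms $e^{-\lambda t}t^k\varphi(s)$, where $\operatorname{Re}\lambda$ is an exceptional value between the two weights [15], [21, Chapter 3].

### 2.2. The extended architecture

Fix integers $p\ge2$ and $q\ge1$, and put $\bar m=\max m_j$. Let $\mathbb P_p$ denote the polynomials of degree at most $p$.

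The feedforward part is

$$
V_p=\operatorname{span}\{\tanh(h_p\,\mathbf k\cdot\mathbf x+b_0):\ \mathbf k\in\{0,\dots,p\}^2\},
$$

where no derivative of $\tanh$ vanishes at $b_0$. As $h_p\to0$, divided differences of these neurons in the weights converge, with all derivatives, to nonzero multiples of the monomials [18]. We may therefore fix $h_p$ so that

$$
\operatorname{dist}_{H^{\bar m}(\Omega)}(P,V_p)\le e^{-p}\|P\|_{L^2(\Omega)}\qquad\text{for all }P\in\mathbb P_p. \tag{2.2}
$$

At each vertex take Cartesian coordinates $(x,y)$ whose positive $x$-axis bisects the interior angle, with polar coordinates $(r,\theta)$. The knowledge-based functions are

$$
\Phi(x,y;\nu,\tau,\ell)=y^\ell(x+\tau y)^{\nu-\ell},\qquad \tau\in\mathbb C\setminus\mathbb R,\quad \ell=0,1,2,\dots
$$

We use the branch of $\log(x+\tau y)$ that is continuous on $\overline\Omega$ minus the vertex and real on the bisector near the vertex.

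For each integer $i$ with $\bar m\le2^i\le p$, choose **any** $p$ distinct nonintegers in $(2^i,2^{i+1})$. Let $\Lambda_p$ be the set of all these exponents. At $x^{(k)}$ choose a set $T_k$ of at most $D+2$ nonreal slopes, including $\pm\mathrm i$, and write $T=(T_1,\dots,T_M)$. Define

$$
V_k^\Phi=\operatorname{span}\{\Phi(\cdot\,;\nu,\tau,\ell):\ \nu\in\Lambda_p,\ \tau\in T_k,\ 0\le\ell\le\nu+q\},
$$

$$
S_{p,q}(T)=\big(V_p+V_1^\Phi+\dots+V_M^\Phi\big)^J\subset\mathcal X .
$$

The $i$th dyadic interval contributes $O(p(2^i+q))$ functions, so

$$
\dim S_{p,q}(T)\le C(p^2+pq\log p). \tag{2.3}
$$

The *characteristic slopes* at $x^{(k)}$ are the roots $\tau$ of $\det\mathcal L^0(x^{(k)};1,\tau)=0$, where $\mathcal L^0$ is the principal symbol in the local coordinates. There are at most $D$ of them, and none is real. Let

$$
\varepsilon(T)=\min\Big\{\tfrac12,\ \max_k\ \max_{\tau\text{ characteristic at }x^{(k)}}\operatorname{dist}(\tau,T_k)\Big\}.
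$$

**Theorem 2.2.** *Under Assumption 2.1 there are $C,c>0$, independent of $p$, $q$, $\Lambda_p$ and $T$, such that*

$$
\inf_{v\in S_{p,q}(T)}\|u-v\|_{\mathcal X}\le C\big(e^{-cp}+\varepsilon(T)^{cq}\big).
$$

The proof occupies the rest of this section. We write $\varepsilon=\varepsilon(T)$. If $\varepsilon(T)=0$, we take an arbitrarily small $\varepsilon>0$ and let it tend to zero at the end.

### 2.3. Solution structure near a vertex

We work at one vertex and subtract from $u$ the polynomial given by (R2). The data remain analytic. For $|\alpha|\le m_j-1$ put

$$
v_{j,\alpha}=D^\alpha u_j,\qquad d_{j,\alpha}=m_j-1-|\alpha|,
$$

and collect the $v_{j,\alpha}$ in a vector $V$ of length $K$. Note that $K\ge\bar m$. We first represent $V$ on the bisector.

**Lemma 2.3.** *There are $\gamma_1\in(-\beta,0)$, $\eta\in(0,\pi/4)$ and a continuous function $G:\Gamma\to\mathbb C^K$ on the contour*

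$$
\Gamma=\{\gamma_1+\rho e^{\pm\mathrm i(\pi/2-\eta)}:\rho\ge0\}
$$

*such that $|G(\mu)|\le Ce^{C|\mu|}$ and, for small $x>0$,*

$$
v_{j,\alpha}(x,0)=\int_\Gamma x^{\mu+d_{j,\alpha}}G_{j,\alpha}(\mu)\,d\mu .
$$

*Proof.* *Step 1: reduction to a strip.* The two sides are curves $\theta=\theta_\pm(r)$, with $\theta_\pm$ analytic at $r=0$ and $\theta_-(0)=-\theta_+(0)$. Introduce $(t,s)$ by

$$
r=e^{-t},\qquad \theta=\tfrac s2(\theta_+-\theta_-)+\tfrac{s^2}2(\theta_++\theta_-).
$$

For large $t$ the domain becomes $|s|<1$ and the bisector becomes $s=0$.

For $0<\beta'\le\beta$ put $U_j=r^{\beta'+1-m_j}u_j$. Multiply the $i$th equation by $r^{\beta'+1-s_i}$ and the $i$th boundary condition by $r^{\beta'+1-s_i'}$. Then (1.1) becomes

$$
\mathcal A(e^{-t})U=e^{-\beta't}F(e^{-t}). \tag{2.4}
$$

Here $\mathcal A(r)$ is a boundary value problem in $\partial_t,\partial_s$ with coefficients analytic in $(r,s)$ up to $r=0$, and $\mathcal A(0)$ is elliptic. The function $F$ is independent of $\beta'$ and is analytic except for a possible pole at $r=0$. For $\beta'=\beta$, (R2) makes the left side square integrable. Since $\beta<1$, there is no pole.

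Let $\chi(t)$ be smooth, equal to $0$ for $t\le t_0$ and to $1$ for $t\ge t_0+1$. For $\beta'=\beta$ and $0<\delta<\beta$, (2.4) gives $\mathcal A(0)(\chi U)\in e^{-\delta t}H'$. Choose $\delta$ so that $[-\delta,\delta]$ contains no exceptional value except possibly $0$. By (R3) with the weights $\pm\delta$, the function $\chi U$ is an element of $e^{-\delta t}H$ plus finitely many terms with $\operatorname{Re}\lambda=0$. These terms sum to zero because $\chi U$ is square integrable.

From now on take $\beta'=\beta-\delta$. Then $\chi U\in H$, and $\mathcal A(0):H\to H'$ is invertible.

*Step 2: complex stretching.* For $t_0$ large, the operator

$$
\mathcal A^\sharp=\mathcal A(0)+\chi(t+1)\big(\mathcal A(e^{-t})-\mathcal A(0)\big)
$$

is invertible. Moreover $\mathcal A^\sharp(\chi U)$ equals $\chi e^{-\beta't}F$ plus a term supported in $[t_0,t_0+1]$.

Put $\psi(t)=t\chi(t-1)$. For small real $\zeta$ let $Z_\zeta(t,s)=(\chi U)(t+\zeta\psi(t),s)\in H$. The equation for $Z_\zeta$ is obtained from that for $\chi U$ by the substitutions

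$$
\partial_t\mapsto(1+\zeta\psi')^{-1}\partial_t,\qquad e^{-t}\mapsto e^{-t-\zeta\psi(t)} .
$$

The cutoffs and the compactly supported term are unchanged, since $\psi=0$ for $t\le t_0+1$.

For small complex $\zeta$, the function $e^{-t-\zeta\psi}$ and its derivatives are $O(e^{-t/2})$ as $t\to\infty$. Hence the new operator and right side are holomorphic in $\zeta$, in the operator norm and in $H'$ respectively. The operator is invertible at $\zeta=0$. Therefore $Z_\zeta$ extends to a holomorphic $H$-valued function near $\zeta=0$.

Let $Y(t)=\partial_t^a\partial_s^bU_j(t,0)$ with $a+b\le m_j-1$. For small real $\zeta$ and $t>t_1:=t_0+2$,

$$
Y((1+\zeta)t)=(1+\zeta)^{-a}\,\partial_t^a\partial_s^bZ_{\zeta,j}(t,0).
$$

By the trace theorem, the right side is holomorphic in $\zeta$ with values in $L^2(t_1,\infty)$. Cauchy's inequalities give $\|t^kY^{(k)}\|_{L^2(t_1,\infty)}\le C^{k+1}k!$. The Sobolev inequality on $[t,2t]$ then gives

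$$
|Y^{(k)}(t)|\le C^{k+1}k!\,t^{-k}.
$$

Summing Taylor series, we extend $Y$ to a bounded holomorphic function on a sector $|\arg(t-t_1)|\le2\eta$.

*Step 3: inversion.* The function $e^{(d_{j,\alpha}-\beta')t}v_{j,\alpha}(e^{-t},0)$ is a combination of such functions $Y$, with coefficients analytic in $e^{-t}$. Thus

$$
G_{j,\alpha}(\mu)=\frac1{2\pi\mathrm i}\int_{t_1}^\infty e^{(\mu+d_{j,\alpha})t}\,v_{j,\alpha}(e^{-t},0)\,dt
$$

converges for $\operatorname{Re}\mu<-\beta'$. Fix $\gamma_1\in(-\beta,-\beta')$. Rotating the ray of integration through $\pm2\eta$ continues $G$ to the closed region between the line $\operatorname{Re}\mu=\gamma_1$ and $\Gamma$. There it satisfies $|G(\mu)|\le Ce^{t_1\operatorname{Re}\mu}/(1+|\mu|)$. Apply Fourier inversion on the line and, for $t>t_1$, deform the line to $\Gamma$. ∎

Next we propagate this representation away from the bisector. Apply $(\partial_y-\mathrm i\partial_x)^{s_i}$ to the $i$th equation. By ellipticity, the resulting system can be solved for the derivatives $\partial_y^{m_j}u_j$. Append the identities

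$$
\begin{aligned}
\partial_yv_{j,\alpha}&=\partial_xv_{j,\alpha-e_1+e_2}&&(d_{j,\alpha}=0,\ \alpha_1\ge1),\\
(\partial_y-\mathrm i\partial_x)v_{j,\alpha}&=v_{j,\alpha+e_2}-\mathrm i\,v_{j,\alpha+e_1}&&(d_{j,\alpha}\ge1).
\end{aligned}\tag{2.5}
$$

This gives a first order system

$$
\partial_yV=A\,\partial_xV+BV+\hat f \tag{2.6}
$$

with $A,B,\hat f$ analytic at the vertex. The matrix $A$ is block diagonal and equals $\mathrm iI$ on the components with $d_{j,\alpha}\ge1$.

An eigenvector of the other block of $A(0)$, with eigenvalue $\tau$, has components $\tau^{\alpha_2}\xi_j$ by (2.5). The remaining rows say that $\operatorname{diag}((\tau-\mathrm i)^{s_i})\mathcal L^0(0;1,\tau)\xi=0$. So every eigenvalue of $A(0)$ is $\mathrm i$ or a characteristic slope.

To each eigenvalue $\tau$ we assign a slope $\tilde\tau\in T_k$. If $\tau=\mathrm i$, take $\tilde\tau=\mathrm i$. Otherwise take the nearest slope when $\varepsilon<\frac12\min\{1,|\operatorname{Im}\tau|\}$, and take $\mathrm i\operatorname{sign}(\operatorname{Im}\tau)$ when this fails. In all cases $|\tau-\tilde\tau|\le C\varepsilon$, and the segment $[\tilde\tau,\tau]$ lies in a fixed compact subset of $\mathbb C\setminus\mathbb R$.

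Replace each $\tau$ by $\tilde\tau$ on the diagonal of a blockwise Schur form of $A(0)$. This gives $A(0)=\tilde A+E$ with $\|E\|\le C\varepsilon$. For a small fixed $c_0\in(0,1)$, the matrices $\tilde A+\sigma E$ with

$$
\sigma\in\mathcal N:=\{\sigma\in\mathbb C:\operatorname{dist}(\sigma,[0,1])<c_0/\varepsilon\}
$$

lie in a fixed compact set of matrices without real eigenvalues.

Let $A^{(k)},B^{(k)}$ be the homogeneous Taylor terms of degree $k$. Let $\Pi_n$ be the projection onto the components with $d_{j,\alpha}=n$. For $\mu\in\mathbb C$, $\sigma\in\mathcal N$ and $G\in\mathbb C^K$, define $V_n(\mu,\sigma,G)=r^{\mu+n}\varphi_n(\theta)$, $n\ge0$, by

$$
\big(\partial_y-(\tilde A+\sigma E)\partial_x\big)V_n=\sum_{k=1}^n\big(A^{(k)}\partial_x+B^{(k-1)}\big)V_{n-k},\qquad\varphi_n(0)=\Pi_nG. \tag{2.7}
$$

Let $\Theta\subset\mathbb C$ be a fixed thin open rectangle containing the closure of the range of $\theta$ on $\Omega$.

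**Proposition 2.4.** *The $\varphi_n$ are well defined and holomorphic in $(\mu,\sigma,\theta)\in\mathbb C\times\mathcal N\times\Theta$. Moreover:*

**(a)** *$|\varphi_n|\le Ce^{C(|\mu|+n)}|G|$.*

**(b)** *The $(j,\alpha)$ component of $V_n$ vanishes for $n<d_{j,\alpha}$.*

**(c)** *If $\nu=\mu+n\notin\mathbb Z$, each component of $\partial_\sigma^lV_n|_{\sigma=0}$ is a linear combination of the $\Phi(\cdot\,;\nu,\tau,\ell)$ with $\tau\in T_k$ and $\ell<K(2n+l+1)$.*

**(d)** *There is $V^{\rm an}$, analytic at the vertex, such that near the vertex*

$$
V=V^{\rm an}+\int_\Gamma\sum_{n\ge0}V_n(\mu,1,G(\mu))\,d\mu .
$$

*Proof.* (a) The recursion says that the formal series $\hat V=\sum V_n$ solves $\partial_y\hat V=\hat A\partial_x\hat V+B\hat V$, where $\hat A=A-(1-\sigma)E$. In polar coordinates this reads

$$
(\cos\theta+\hat A\sin\theta)\,\partial_\theta\hat V=(\hat A\cos\theta-\sin\theta)\,r\partial_r\hat V+rB\hat V .
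$$

The matrix on the left has a uniformly bounded inverse for $\theta\in\Theta$, $\sigma\in\mathcal N$ and complex $|r|\le2\rho_0$, with $\rho_0$ small. Inverting it and expanding in $r$ gives

$$
\varphi_n'=\sum_{l\le n}\big((\mu+l)R_{n-l}+R'_{n-l}\big)\varphi_l,\qquad \|R_k\|+\|R_k'\|\le C(2\rho_0)^{-k},
$$

where the matrices $R_k,R_k'$ are holomorphic in $(\theta,\sigma)$. This is a linear system of ordinary differential equations for $(\varphi_0,\dots,\varphi_n)$. In the norm $\sum_{l\le n}\rho_0^l|\varphi_l|$, its matrix is bounded by $C(1+|\mu|+n)$. Existence and holomorphy follow, and Gronwall's inequality gives (a).

(b) The second group of rows in (2.5) is unaffected by $\sigma$. If $n<d_{j,\alpha}$, induction on $n$ shows that the $(j,\alpha)$ component of $V_n$ is annihilated by $\partial_y-\mathrm i\partial_x$. It vanishes at $\theta=0$, and hence everywhere.

(c) Put $P=\det(\partial_y-\tilde A\partial_x)$, a product of $K$ factors $\partial_y-\tilde\tau\partial_x$. Derivatives preserve $\ker P^m$. By the Leibniz rule, multiplication by a polynomial of degree $k$ maps $\ker P^m$ into $\ker P^{m+k}$.

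Let $V_{n,l}$ be the coefficient of $\sigma^l$ in $V_n$. Then

$$
(\partial_y-\tilde A\partial_x)V_{n,l}=E\partial_xV_{n,l-1}+\sum_{k=1}^n\big(A^{(k)}\partial_x+B^{(k-1)}\big)V_{n-k,l}.
$$

We claim that $V_{n,l}\in\ker P^{2n+l+1}$. By induction, the right side lies in $\ker P^{2n+l}$. Applying the adjugate of $\partial_y-\tilde A\partial_x$ proves the claim.

Write $P^{2n+l+1}=\prod_\tau(\partial_y-\tau\partial_x)^{n_\tau}$ with distinct $\tau$. Its solutions of the form $r^\nu\varphi(\theta)$ satisfy a nonsingular ordinary differential equation of order $\sum n_\tau$. The $\sum n_\tau$ functions $\Phi(\cdot\,;\nu,\tau,\ell)$ with $\ell<n_\tau$ are such solutions, so it suffices to show that they are independent.

On $x=1$ a linear relation has the form $\sum_\tau(1+\tau y)^\nu Q_\tau\big(y/(1+\tau y)\big)=0$ with polynomials $Q_\tau$. Continuation around $y=-1/\tau$ multiplies only the term with that $\tau$ by $e^{2\pi\mathrm i\nu}\ne1$. Hence every $Q_\tau$ vanishes.

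(d) Let $V^{\rm an}$ be the Cauchy–Kowalevski solution of (2.6) that vanishes on $y=0$. On $\Gamma$ we have $\operatorname{Re}\mu\ge c|\mu|-1$. By (a), the sum and integral therefore converge locally uniformly for $\theta\in\Theta$ and small $r\neq0$ with $|\arg r|<1$.

The right side of (d) is thus an analytic solution of (2.6). It agrees with $V$ on the bisector by Lemma 2.3. Since $V$ is analytic by (R1), uniqueness in the Cauchy problem and analytic continuation give (d). ∎

### 2.4. Approximation by the extended network

We use a classical interpolation estimate twice, in the parameter $\sigma$ and in the exponent. For a bounded simply connected domain $\mathcal D\subset\mathbb C$, put $\varrho_{\mathcal D}(z,a)=|\phi(a)|$, where $\phi$ maps $\mathcal D$ conformally onto the unit disc with $\phi(z)=0$.

**Lemma 2.5.** *Let $z,a_1,\dots,a_n\in\mathcal D$, with repetitions allowed. There is a linear functional $I$ such that every bounded holomorphic function $F$ on $\mathcal D$ satisfies*

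$$
|F(z)-I(F)|\le\sup_{\mathcal D}|F|\ \prod_{k=1}^n\varrho_{\mathcal D}(z,a_k).
$$

*The functional involves only the derivatives of $F$ at the nodes $a_k$ of order less than their multiplicities.*

*Proof.* We may assume that $\mathcal D$ is the unit disc and that $z=0$ is not a node. Let $B$ be the Blaschke product with zeros $a_k$. By the residue theorem,

$$
\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{B(0)F(\zeta)}{\zeta B(\zeta)}\,d\zeta=F(0)-I(F)
$$

with $I$ of the stated form. Let $\rho\to1$. ∎

Fix a component $j$, and let $H_n(\mu,\sigma,G)$ be the $(j,0)$ component of $V_n$. By Proposition 2.4, $u_j$ is the sum of a function analytic at the vertex and

$$
w=\int_\Gamma\sum_{n\ge m_j-1}H_n(\mu,1,G(\mu))\,d\mu. \tag{2.8}
$$

Choose $\gamma\in(-\beta,\gamma_1)$ and put $\gamma_*=\gamma+m_j-1$. Let

$$
\mathcal R=\{(r,\theta)\in\mathbb C^2: r\ne0,\ |\arg r|<1,\ \theta\in\Theta\}.
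$$

**Proposition 2.6.** *For every sufficiently small $r_1>0$ there is $C_*$ with the following property. For each $0<\kappa\le1/(4K)$ there is $W\in V_k^\Phi$, holomorphic on $\mathcal R$, such that on $\mathcal R$*

$$
\begin{aligned}
|w-W|&\le C\,\mathcal E\,|r|^{\gamma_*}&&\text{for }|r|\le r_1,\\
|W|&\le Ce^{C_*\kappa p}&&\text{for }r_1/8\le|r|\le2\operatorname{diam}\Omega,
\end{aligned}
$$

*where $\mathcal E=e^{-\kappa p/2}+e^{-cp}+\varepsilon^{cq}$.*

*Proof.* Fix $\mu\in\Gamma$ and $n\ge m_j-1$. Put $L=1+|\mu|+n$ and

$$
F(\nu,\sigma)=H_n(\nu-n,\sigma,G(\mu)).
$$

The corresponding term of (2.8) is $F(\nu_*,1)$, where $\nu_*=\mu+n$. Choose $i$ with $2KL\le2^i<4KL$.

The number $\nu_*-\gamma_*$ has modulus comparable to $L$ and argument at most $\pi/2-\eta$ in absolute value. The same holds for $\nu-\gamma_*$ when $\nu\in[2^i,2^{i+1}]$. After division by $L$, all these numbers lie in a fixed compact subset of a fixed annular sector

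$$
\mathcal D_0=\{\zeta: c_1<|\zeta|<C_1,\ |\arg\zeta|<\pi/2-\eta/2\}.
$$

Put $\mathcal D=\gamma_*+L\mathcal D_0$. For $(\nu,\sigma)\in\mathcal D\times\mathcal N$, Proposition 2.4(a) gives $|F|\le Ce^{CL}|r|^{\operatorname{Re}\nu}$ on $\mathcal R$. Also $cL\le\operatorname{Re}\nu-\gamma_*\le C_1L$. If $r_1$ is small, it follows that

$$
|F(\nu,\sigma)|\le Ce^{-L}|r|^{\gamma_*}\max\{1,|r|/r_1\}^{C_1L}. \tag{2.9}
$$

On $|r|\le r_1$, the terms of (2.8) with $L>\kappa p$ therefore contribute at most $Ce^{-\kappa p/2}|r|^{\gamma_*}$. Let $w^\flat$ be the contribution of the other terms, and define

$$
\|h\|_*=\sup_{\mathcal R}\frac{|h|}{|r|^{\gamma_*}\max\{1,|r|/r_1\}^{C_1\kappa p}} .
$$

For $L\le\kappa p$ we have $\|F(\nu,\sigma)\|_*\le Ce^{-L}$. In particular $\|w^\flat\|_*\le C$.

Suppose $L\le\kappa p$. Apply Lemma 2.5 in $\sigma\in\mathcal N$, with $z=1$ and the node $0$ repeated $q'=\lceil q/K\rceil$ times. The domain $\mathcal N$ contains a fixed neighborhood of $[0,1]$ and the disc of radius $c_0/\varepsilon$ about $1$. The Schwarz lemma thus gives

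$$
\varrho_{\mathcal N}(1,0)\le\min\{\varrho_0,\varepsilon/c_0\}\le\varepsilon^c
$$

with a fixed $\varrho_0<1$. We obtain $\tilde F(\nu)=\sum_{l<q'}a_l\,\partial_\sigma^lF(\nu,0)$, with $a_l$ independent of $\nu$, such that

$$
\|F(\nu,1)-\tilde F(\nu)\|_*\le Ce^{-L}\varepsilon^{cq},\qquad\|\tilde F(\nu)\|_*\le Ce^{-L}\qquad(\nu\in\mathcal D).
$$

Since $\bar m\le2^i\le p$, the set $\Lambda_p$ has $p$ points $\nu_1,\dots,\nu_p$ in $(2^i,2^{i+1})$. By compactness, $\varrho_{\mathcal D}(\nu_*,\nu_m)$ is bounded by a fixed number less than $1$. A second application of Lemma 2.5 approximates $\tilde F(\nu_*)$ by a combination of the $\tilde F(\nu_m)$, with error at most $Ce^{-L}e^{-cp}$ in $\|\cdot\|_*$.

Each $\tilde F(\nu_m)$ belongs to $V_k^\Phi$ by Proposition 2.4(c), because for $l<q'$

$$
K(2n+l+1)\le2KL+q\le\nu_m+q .
$$

The distance to a subspace is a seminorm, so we may sum over $n$ and integrate over $\mu$. This gives $W\in V_k^\Phi$ with $\|w^\flat-W\|_*\le C(e^{-cp}+\varepsilon^{cq})$. Then $\|W\|_*\le C$, and both estimates follow. ∎

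*Proof of Theorem 2.2.* Fix a component $u_j$ and a small $r_1$ common to all vertices. Near $x^{(k)}$ write $u_j=a_k+w_k$, with $a_k$ analytic at $x^{(k)}$ and $w_k$ as in (2.8). Let $W_k$ be given by Proposition 2.6. We show that $u_j-\sum W_k$ is close to a function holomorphic near all of $\overline\Omega$.

Compact subsets of $\mathbb R^2$ are polynomially convex in $\mathbb C^2$. Hence $\overline\Omega$ has arbitrarily thin neighborhoods $\mathcal U$ that are open polynomial polyhedra [13]. Put

$$
\mathcal U_k=\{z\in\mathcal U:|\operatorname{Re}z-x^{(k)}|<r_1/2\},\qquad
\mathcal U_0=\{z\in\mathcal U:|\operatorname{Re}z-x^{(k)}|>r_1/4\ \text{for all }k\}.
$$

Fix $\mathcal U$ so thin that the following hold:

- $u_j$ extends to a bounded holomorphic function on $\mathcal U_0$, and $a_k$ does so on $\mathcal U_k$.
- Where $|\operatorname{Re}z-x^{(k)}|>r_1/4$, the polar coordinates at $x^{(k)}$ extend holomorphically to $\mathcal U$, with values in $\mathcal R$ and $r_1/8\le|r|\le2\operatorname{diam}\Omega$.
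- On $\mathcal U_0\cap\mathcal U_k$ we have $|r|\le r_1$ and $u_j=a_k+w_k$.

On these overlaps $|w_k-W_k|\le C\mathcal E$. The first Cousin problem is solvable on $\mathcal U$ [13, Section 5.5]. So there are holomorphic functions $h_0$ on $\mathcal U_0$ and $h_k$ on $\mathcal U_k$ with

$$
h_0-h_k=w_k-W_k\quad\text{on }\mathcal U_0\cap\mathcal U_k .
$$

By the open mapping theorem for Fréchet spaces, they can be chosen bounded by $C\mathcal E$ on fixed compact subsets whose interiors cover a neighborhood $\mathcal U'$ of $\overline\Omega$. The formulas

$$
h=u_j-\sum_kW_k-h_0\ \text{ on }\mathcal U_0,\qquad h=a_k-\sum_{k'\ne k}W_{k'}-h_k\ \text{ on }\mathcal U_k
$$

agree on the overlaps. They define a holomorphic function with $|h|\le Ce^{C_*\kappa p}$ on $\mathcal U'$.

The difference $u_j-\sum W_k-h$ equals $h_0$ on $\mathcal U_0$ and $w_k-W_k+h_k$ on $\Omega\cap\mathcal U_k$. Cauchy's inequalities in $(\log r,\theta)$ give $|D^\alpha(w_k-W_k)|\le C\mathcal E r^{\gamma_*-|\alpha|}$ there, for $|\alpha|\le m_j$. Since $\gamma>-\beta>-1$, we obtain

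$$
\Big\|u_j-\sum_kW_k-h\Big\|_{H^{m_j}_\beta(\Omega)}\le C\mathcal E .
$$

By the Bernstein–Walsh–Siciak theorem [23], a function holomorphic near a polynomially convex compact set is approximated on it by polynomials at a geometric rate. Baire's theorem makes the estimate uniform over the bounded holomorphic functions on $\mathcal U'$. Applied to a polynomially convex compact neighborhood of $\overline\Omega$ in $\mathcal U'$, it gives $P\in\mathbb P_p$ with

$$
\|h-P\|_{H^{\bar m}(\Omega)}\le Ce^{-c_2p}e^{C_*\kappa p},
$$

where $c_2>0$ is independent of $\kappa$. Finally choose $\kappa\le 1/(4K)$ with $C_*\kappa\le\frac12\min\{1,c_2\}$, and replace $P$ by an element of $V_p$ using (2.2). ∎

## 3. Applications

When the characteristic slopes are supplied, one linear least squares problem suffices.

**Corollary 3.1.** *Let Assumption 2.1 hold, let the formulation be well posed, and let each $T_k$ contain the characteristic slopes at $x^{(k)}$. Put $N=\dim S_{p,1}(T)$. A minimizer $u_N$ of $\mathcal J$ over $S_{p,1}(T)$ satisfies*

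$$
\|u-u_N\|_{\mathcal X}\asymp\mathcal J(u_N)^{1/2}\le Ce^{-c\sqrt N}.
$$

*Proof.* Here $\varepsilon(T)=0$, and $N\le Cp^2$ by (2.3). Apply (2.1) and Theorem 2.2. ∎

### 3.1. Poisson and diffusion equations

**Example 3.2.** Consider $-\operatorname{div}(\mathbf A\nabla u)+\mathbf b\cdot\nabla u+a_0u=f$, with analytic coefficients and $\mathbf A$ symmetric positive definite. The characteristic slopes are the roots of

$$
A_{22}\tau^2+2A_{12}\tau+A_{11}=0,
$$

with $\mathbf A$ evaluated at the vertex in the local coordinates. They do not depend on the boundary conditions, the curvature of the sides or the lower order terms. If $\mathbf A$ is a multiple of the identity at each vertex, they are $\pm\mathrm i$.

This includes the Poisson problem on the L-shaped domain studied in [4], for $1/3<\beta<1$. Its solution behaves like $r^{2/3}$, although every exponent in $\Lambda_p$ exceeds $2$.

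### 3.2. Stokes flow

**Example 3.3.** For the Stokes system with prescribed boundary velocity, take $m=(2,2,1)$, $s=(0,0,1)$ and $s'=(2,2)$. The determinant of the principal symbol is $\pm|\xi|^4$, so the slopes are again $\pm\mathrm i$.

On a polygon, the weighted formulation used in [4] is well posed when $\beta<1$ is close enough to $1$ [11]. Take analytic sources and a continuous, piecewise analytic boundary velocity satisfying the compatibility condition. On a simply connected polygon, Corollary 3.1 then gives the rate $\exp(-c\sqrt N)$ for velocity and pressure. Neither the exponents at re-entrant corners nor the complex exponents of Moffatt eddies need to be computed.

## 4. Learning of knowledge-based functions

### 4.1. Training the slopes

We now learn the slopes from values of the loss alone. They comprise $R=2DM$ real parameters.

Given an integer $b\ge0$, let $Q\ge0$ be the largest integer with $(2Q^2+1)^R\le2^b$. Let each real parameter range over $\{k/Q:k\in\mathbb Z,\ |k|\le Q^2\}$, discard real slopes, and add $\pm\mathrm i$. If $Q=0$, use only $\pm\mathrm i$. This gives a collection $\mathfrak T_b$ of at most $2^b$ choices of $T$. It does not depend on the coefficients or the data.

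**Theorem 4.1.** *Let Assumption 2.1 hold and let the formulation be well posed. Put $q=\lceil p/(1+b)\rceil$, and let $u_{p,b}$ minimize $\mathcal J$ over $\bigcup_{T\in\mathfrak T_b}S_{p,q}(T)$. Then*

$$
\|u-u_{p,b}\|_{\mathcal X}\asymp\mathcal J(u_{p,b})^{1/2}\le Ce^{-cp},\qquad
\dim S_{p,q}(T)\le Cp^2\Big(1+\frac{\log p}{1+b}\Big),
$$

*with constants independent of $p$ and $b$.*

*Proof.* For large $b$, some $T\in\mathfrak T_b$ has $\varepsilon(T)\le1/Q\le e^{-c(1+b)}$. For bounded $b$, the bound $\varepsilon(T)\le e^{-c(1+b)}$ follows from $\varepsilon(T)\le1/2$ after decreasing $c$. Now use Theorem 2.2, (2.1) and (2.3). ∎

In particular, fix $a>0$ and take $b=\lfloor a\log_2p\rfloor$. Then at most $p^a$ linear least squares problems, of size $N=O(p^2)$, give the error $Ce^{-c\sqrt N}$. The constants depend on $a$.

### 4.2. A matching lower bound

Let $\Omega=(0,1)^2$ with its usual coordinates. Put $\lambda=\sqrt3$ and $\omega=\pi/\lambda$. For $a\in[\frac12,1]$ define

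$$
\mathcal L_a=a^2\partial_x^2-2a\cos\omega\,\partial_x\partial_y+\partial_y^2,\qquad
g_0=1,\qquad g_k=\operatorname{Im}\Big(\frac{x+ae^{\mathrm i\omega}y}4\Big)^{k\lambda}\quad(k\ge1).
$$

Then $\mathcal L_ag_k=0$, and $g_k$ vanishes on both axes for $k\ge1$. Write $\mathbf x^\alpha=x^{\alpha_1}y^{\alpha_2}$. Let $\mathfrak F$ consist of the functions

$$
u=w\sum_{k\ge0}c_kg_k,\qquad w=1+\sum_{\alpha\ne0}d_\alpha8^{-|\alpha|}\mathbf x^\alpha,\qquad c_k,d_\alpha\in[-1,1],\quad a\in[\tfrac12,1].
$$

The multiplier $w$ is analytic and exceeds $1/2$ on $\overline\Omega$. Each $u\in\mathfrak F$ lies in $H^2(\Omega)$ and solves the well-posed Dirichlet problem for $w\mathcal L_a(u/w)=0$, with boundary data analytic on each closed side. So Theorem 4.1 applies to it.

The map $(x,y)\mapsto x+ae^{\mathrm i\omega}y$ turns $\mathcal L_a$ into a multiple of the Laplacian. It turns $\Omega$ into a parallelogram with angles $\omega$ and $\pi-\omega$. Consequently the singular exponents, that is, the eigenvalues of the operator pencils, are the same for all these problems.

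**Theorem 4.2.** *Let $b_p=o(p)$ be nonnegative integers. For each $p$, let $\mathfrak S_p$ be any collection of at most $2^{b_p}$ subspaces of $L^2(\Omega)$, each of dimension at most $N_p$. Suppose that every $u\in\mathfrak F$ has constants $C_u,c_u>0$ such that*

$$
\min_{S\in\mathfrak S_p}\operatorname{dist}_{L^2(\Omega)}(u,S)\le C_ue^{-c_up}\qquad\text{for all }p.
$$

*Then there is $c>0$ such that, for all large $p$,*

$$
N_p\ge c\,p^2\Big(1+\frac{\log p}{1+b_p}\Big).
$$

*Proof.* Write $b=b_p$. Norms and distances are in $L^2(\Omega)$ unless stated otherwise.

*Step 1: a single space must approximate many functions.* The parameters $(a,(c_k),(d_\alpha))$ form a complete metric space under the supremum norm, and $u$ depends continuously on them. The parameter sets on which the hypothesis holds with $C_u=m$ and $c_u=1/m$, for $m\in\mathbb N$, are closed and cover this space. By Baire's theorem, the hypothesis holds with uniform constants when $a$ ranges over some interval $I$ and each $c_k,d_\alpha$ ranges over an interval of some fixed length.

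Fix $a\in I$, and vary only the coordinates with $k\le p$ and $|\alpha|\le p$. Some $S\in\mathfrak S_p$ satisfies $\operatorname{dist}(u,S)\le Ce^{-cp}$ on a closed subset of this cube of relative measure at least $\vartheta=2^{-b}$. For each $(k,\alpha)$, Fubini's theorem gives a slice in the variables $(c_k,d_\alpha)$ on which the relative measure is at least $\vartheta$.

Rescale the slice to the unit square. By two applications of the Cauchy–Schwarz inequality, a proportion at least $\vartheta^4$ of the axis-parallel rectangles have all four corners in the subset. A proportion at most $4\vartheta^4/5$ have a side shorter than $\vartheta^4/5$. So some rectangle has all corners in the subset and both sides at least $\vartheta^4/5$.

The mixed difference of $u$ over this rectangle is $\Delta c_k\,\Delta d_\alpha\,8^{-|\alpha|}\mathbf x^\alpha g_k$. Since $b=o(p)$, there is $c_0>0$ such that, for large $p$,

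$$
\operatorname{dist}\big(8^{-|\alpha|}\mathbf x^\alpha g_k,S\big)\le C2^{8b}e^{-cp}\le e^{-c_0p}\qquad(0\le k\le p,\ 0<|\alpha|\le p). \tag{4.1}
$$

Let $n=\lfloor\kappa p\rfloor$ and $q=\lfloor n/(1+b)\rfloor$, where $\kappa\le1/2$ will be chosen small. The constants in the factors $e^{\pm Cn}$ below do not depend on $\kappa$. Note that $q\to\infty$.

Take $2^b(n+1)$ equally spaced points in $I$. By the pigeonhole principle, one space $S$ satisfies (4.1) for $q+1$ values $a_0<\dots<a_q$. Their spacing is at least $h=c2^{-b}/n$.

We use the following observation. Suppose that at most $n^3$ functions $f_i$ satisfy

$$
\operatorname{dist}(f_i,S)\le e^{Cn-c_0p},\qquad\Big\|\sum_i\xi_if_i\Big\|\ge e^{-Cn}\max_i|\xi_i|\quad\text{for all }\xi. \tag{4.2}
$$

If $\kappa$ is small, the orthogonal projection onto $S$ is injective on their span. So their number is at most $N_p$.

The monomials with $0<|\alpha|\le n$ satisfy (4.2), by (4.1) with $k=0$ and expansion in Legendre polynomials. Hence $N_p\ge cn^2$. It remains to find $cnq\log n$ functions satisfying (4.2).

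*Step 2: independent radial factors.* Since $|3k^2-l^2|\ge1$ for integers $k\ge1$ and $l$,

$$
\operatorname{dist}(k\lambda,\mathbb Z)\ge\frac1{4k}. \tag{4.3}
$$

For each power $B$ of $4$ with $2\sqrt n\le B\le n$, take the exponents

$$
\mu=k\lambda+j,\qquad1\le k\le n/B,\quad B\le j<2B,
$$

with $k$ and $j$ integers. There are between $n/2$ and $n$ of them. They lie in $[B,3B)$, and by (4.3) they are at least $B/(4n)$ apart.

Let $\mathcal M$ be the set of all these exponents. Then $\#\mathcal M\asymp n\log n$, and the numbers $\log(\mu+1)$ are at least $1/(16n)$ apart. By Müntz's distance formula [6, Section 4.2], the distance in $L^2((0,1),x\,dx)$ from $x^\mu$ to the span of the other powers is

$$
\frac1{\sqrt{2\mu+2}}\prod_{\mu'\ne\mu}\frac{|\mu-\mu'|}{\mu+\mu'+2}\ \ge\ \frac1{\sqrt{2\mu+2}}\prod_{l\ge1}\tanh^2\frac l{32n}\ \ge\ e^{-Cn}. \tag{4.4}
$$

The last inequality holds because $\log\coth$ is decreasing and integrable on $(0,\infty)$.

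*Step 3: independent angular factors.* Let $w_{m,i}$ be the coefficient of $a^m$ in the $i$th Lagrange polynomial for the nodes $a_0,\dots,a_q$. For $0\le l,m\le q$,

$$
\sum_iw_{m,i}a_i^l=\delta_{lm},\qquad\sum_i|w_{m,i}|\le\sum_i\frac{2^q}{h^q\,i!\,(q-i)!}=\frac{(4/h)^q}{q!}\le e^{Cn},
$$

where we used $bq\le n$. For $\mu=k\lambda+j\in\mathcal M$ put

$$
f_{\mu,m}=x^j\sum_iw_{m,i}\operatorname{Im}(x+a_ie^{\mathrm i\omega}y)^{k\lambda}=x^\mu\,\phi_{\mu,m}(y/x).
$$

These functions satisfy the first inequality of (4.2), by (4.1).

The function $\phi_{\mu,m}(s)$ extends holomorphically to $|s|<1$, where it is bounded by $e^{Cn}$. Its Taylor polynomial of degree $q$ is the single term

$$
\binom{k\lambda}m\sin(m\omega)\,s^m .
$$

Keep the indices $1\le m\le q$ with $|\sin m\omega|\ge\frac12\sin\omega$. There are at least $\lfloor q/2\rfloor$ of them, because $|\sin m\omega|+|\sin(m+1)\omega|\ge\sin\omega$.

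Arrange the factors $|k\lambda-l|$, $0\le l<m$, in increasing order. By (4.3), they are at least $\frac1{4n},\frac12,\frac22,\dots,\frac{m-1}2$. Hence $|\binom{k\lambda}m|\ge e^{-Cn}$.

Let $\phi=\sum_m\xi_m\phi_{\mu,m}$, summed over the retained indices, with $\max|\xi_m|=1$. Some Taylor coefficient of $\phi$ of order at most $q$ has modulus at least $e^{-Cn}$. Thus $\sup_{|s|\le1/2}|\phi|\ge e^{-Cn}$. The two-constants theorem gives an absolute constant $\vartheta_0\in(0,1)$ such that

$$
\sup_{|s|\le1/2}|\phi|\le C\,\|\phi\|_{L^2(0,1/2)}^{\vartheta_0}\Big(\sup_{|s|<1}|\phi|\Big)^{1-\vartheta_0}.
$$

It follows that

$$
\|\phi\|_{L^2(0,1/2)}\ge e^{-Cn}. \tag{4.5}
$$

*Step 4: conclusion.* On the triangle $0<x<1$, $0<y<x/2$, use the coordinates $(x,s)$ with $s=y/x$. The area element is $x\,dx\,ds$. Apply (4.4) for each fixed $s$, integrate in $s$, and then apply (4.5). This gives

$$
\Big\|\sum_{\mu,m}\xi_{\mu,m}f_{\mu,m}\Big\|\ge e^{-Cn}\max_\mu\Big\|\sum_m\xi_{\mu,m}\phi_{\mu,m}\Big\|_{L^2(0,1/2)}\ge e^{-C'n}\max_{\mu,m}|\xi_{\mu,m}| .
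$$

So (4.2) holds, and $N_p\ge\#\mathcal M\,\lfloor q/2\rfloor\ge cn^2\log n/(1+b)$. Together with $N_p\ge cn^2$, this proves the theorem. ∎

**Remark 4.3.** Taking $b_p=0$ shows that no fixed sequence of $N$-dimensional spaces converges like $\exp(-c\sqrt N)$ for every $u\in\mathfrak F$, even if the constants depend on $u$. More generally, $N_p=O(p^2)$ forces $b_p\ge c\log p$ for large $p$. The search over $p^a$ spaces in Section 4.1 therefore cannot be replaced by a search over $p^{o(1)}$ spaces.

## 5. Conclusions

For linear elliptic systems with analytic coefficients and data on simply connected curvilinear polygons, we have proved the following.

- A shallow network enriched with ridge powers converges like $\exp(-c\sqrt N)$. For well-posed formulations, the least squares loss controls the error from both sides.
- The only parameters of the enrichment that depend on the coefficients are the characteristic slopes at the vertices. The singular exponents need not be known or learned.
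- With a choice among $2^b$ spaces, the dimension (1.2) is sufficient. For $b=o(p)$ it is also necessary, already for second order problems on a square with fixed singular exponents.

These results count linear coefficients and assume exact evaluation of the loss. The bases are ill conditioned, and we have not analyzed quadrature or rounding errors. The lower bound concerns finite collections of linear spaces, not arbitrary networks with continuously varying weights. Nonlinear equations and three-dimensional domains are not covered.
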